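\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cH{\mathcal H}
\def\eps{\epsilon}
\def\ii{\mathrm i}
\def\MMD{\mathrm{MMD}}
\def\HS{\mathrm{HS}}
\def\tr{\mathrm{tr}}

\begin{document}

\title{Quasi-Polynomial Sample Complexity of the Distance Profile Embedding Independence Test on Compact Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Distance Profile Embedding (DPE) test of Tan, Li and Xue maps a random object to its distance function and applies a Gaussian kernel. The embedding can contract distances severely, which raises the question of how much dependence survives it. We bound this loss on every compact metric space, measuring dependence by the Wasserstein distance between the joint law and the product of its marginals. With the empirical reference measure and a bandwidth in a fixed range, the test detects every dependence of order $\eps$ with a sample size quasi-polynomial in $1/\eps$ and in the covering numbers at an explicit finer scale. No condition is placed on the distribution. If metric entropy grows regularly, as in doubling spaces, H\"older balls and Wasserstein spaces over cubes, this sample size is quasi-polynomial in the minimax one. On doubling spaces it is at most $\exp\{\log^{2+o(1)}(1/\eps)\}$, and the exponent $2$ cannot be lowered. By contrast, the ordinary fixed-bandwidth Gaussian kernel test needs more than $\exp(c/\eps)$ observations already on the unit interval. We also obtain a lower bound for the population conditional dependence operator. The main tool is a partition of unity approximated by low-degree polynomials in distance functions.
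\end{abstract}

\section{Introduction}

A test of independence for random objects usually has nothing to work with except distances. Distance covariance is consistent when the metrics have strong negative type \citep{lyons}. Tests built from probabilities of balls \citep{wang,chen,zhou} need those probabilities to determine the law, and this can fail in a compact space \citep{davies}.

\citet{tan} removed both requirements. Their Distance Profile Embedding (DPE) sends $x$ to the function $d(\cdot,x)$ in $L_2(\lambda)$, for a reference measure $\lambda$. They then apply the Hilbert--Schmidt independence criterion \citep{gretton} with a Gaussian kernel. When $\lambda$ has full support the embedding is injective, so a cross-covariance operator $\Sigma_{\tilde Y\tilde X}$ vanishes exactly under independence. Their power results are expressed through $\|\Sigma_{\tilde Y\tilde X}\|_{\HS}$. Similarly, the separation bound of \citet{zhou} is expressed through the population value of their own statistic.

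Such results do not say whether a dependence that is strong in the original metric produces a visible signal. There are two reasons for doubt. The embedding is not isometric, and the Gaussian kernel suppresses fine structure. Bounds for Wasserstein distances in terms of kernel discrepancies have been studied on $\R^d$, and for the Gaussian kernel no H\"older bound holds over all laws on a ball \citep{vayer,pegoraro}. Optimal Euclidean tests compensate by shrinking the bandwidth \citep{albert}. These analyses use translation invariance, which a general metric space lacks. This leads to two questions.

\begin{center}
\emph{$(Q1)$ How many observations does the DPE test need to detect a dependence of size $\eps$,\\ measured in the original metric?}

\medskip
\emph{$(Q2)$ How does this number compare with that of the best test,\\ and with that of an isometric embedding when one exists?}
\end{center}

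\begin{table}[ht]
\centering
\caption{Order of $\log n$ for detecting every Wasserstein dependence of order $\eps$ with bandwidths held fixed. Here $N$ is the covering number, $h(\eps)=\log\{N(\eps)/\eps\}$ and $H(\eps)=h(\eps/h(\eps))$. The DPE rows use the empirical reference measure.}
\label{tab}
\smallskip
\begin{tabular}{llcc}
\toprule
Method & Space & Sufficient & Necessary\\
\midrule
Any test & compact, two or more points & & $h(\eps)$\\
DPE & compact & $H(\eps)^7$ & \\
DPE & doubling (worst case) & $\log^2(1/\eps)\log\log(1/\eps)$ & $\log^2(1/\eps)$\\
Gaussian kernel & $[0,1]$ & & $\eps^{-1}\log(1/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} summarizes our answers. The contributions are as follows.

\begin{itemize}
\item \textbf{A quantitative form of injectivity.} On every compact metric space, the Gaussian DPE discrepancy controls Wasserstein dependence with a quasi-polynomial loss, provided that the reference measure gives enough mass to most balls (Theorems~\ref{thm:pou} and~\ref{thm:ineq}). The marginal law always qualifies. The same bound holds for conditional dependence at the population level (Corollary~\ref{cor:ci}).

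\item \textbf{Finite-sample power.} The statistic of \citet{tan}, with empirical reference measures and bandwidths in a fixed range, has a power guarantee that is uniform over all laws (Theorem~\ref{thm:power}). Under regular entropy growth, its sample complexity is quasi-polynomial in the minimax one (Corollary~\ref{cor:minimax}).

\item \textbf{Lower bounds.} The quasi-polynomial loss occurs on a doubling space, for the empirical reference measure and for every fixed one (Theorem~\ref{thm:cube}). On $[0,1]$, the Gaussian kernel does exponentially worse with the isometric embedding than with the DPE (Theorem~\ref{thm:interval}). For general reference measures, the finer scale in the definition of $H$ is essentially necessary (Theorem~\ref{thm:scale}).
\end{itemize}

The proofs borrow several devices. Random shifts that leave few near-minimizers come from \citet{mpx} and \citet{filtser}. Truncated inclusion--exclusion over covers of bounded multiplicity is used for a qualitative identifiability theorem by \citet{santos}. Sharing one degree budget among the factors of a product is an idea of \citet{sherstov}, and our cutoff function is the classical one of \citet{ingham}. The example in Theorem~\ref{thm:scale} combines the recursion of \citet{davies} with the degree bound of \citet{nisan}.

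Section~\ref{sec:pre} fixes notation and Section~\ref{sec:main} states the main inequality. Sections~\ref{sec:test} and~\ref{sec:ci} treat independence and conditional independence. Section~\ref{sec:sharp} gives the lower bounds and Section~\ref{sec:end} concludes. The proofs are in the Supplementary Material that follows.

\section{Preliminaries}\label{sec:pre}

\textbf{Metric entropy.} Let $(\Omega,d)$ be a compact metric space. Write $B(x,r)$ for a closed ball and $N(\eps)$ for the least number of balls of radius $\eps$ that cover $\Omega$. For $0<\eps\le1/32$, put
\[
h(\eps)=\log\{N(\eps)/\eps\},\qquad H(\eps)=h\big(\eps/h(\eps)\big).
\]
Then $H(\eps)\ge h(\eps)\ge\log(1/\eps)>3$. The space is \emph{doubling} with constant $\Lambda$ if every ball is covered by $\Lambda$ balls of half its radius. Our upper bounds hold with
\begin{equation}\label{eq:b}
b(\eps)=H(\eps)^7\ \text{ in general},\qquad
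b(\eps)=\log^2(1/\eps)\log\log(1/\eps)\ \text{ if $\Omega$ is doubling}.
\end{equation}
Subscripts, as in $b_X$, indicate the space.

\smallskip
\textbf{Distance Profile Embedding.} For a Borel probability measure $\lambda$ on $\Omega$ and a bandwidth parameter $\gamma>0$, let
\[
\Phi(x)=d(\cdot,x)\in L_2(\lambda),\qquad
\kappa(x,x')=\exp\{-\gamma\|\Phi(x)-\Phi(x')\|_\lambda^2\}.
\]
Let $\cH$ be the reproducing kernel Hilbert space (RKHS) of $\kappa$ on $\Omega$. We do not require $\lambda$ to have full support. Fix constants $A,\Gamma\ge1$.

\begin{assumption}\label{as:space}
Each metric space is compact and scaled to have diameter at most one. Each bandwidth parameter lies in $[1/\Gamma,\Gamma]$.
\end{assumption}

\begin{definition}
The reference measure $\lambda$ \emph{resolves} a probability measure $\mu$ at scale $\eps$ if
\[
\mu\{x:\lambda(B(x,2\eps))<e^{-Ah(\eps)}\}\le\eps.
\]
\end{definition}

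Every $\mu$ resolves itself at every scale. Indeed, cover $\Omega$ by $N(\eps)$ balls of radius $\eps$. Those of mass less than $\eps/N(\eps)=e^{-h(\eps)}$ have total mass at most $\eps$, and each of the others lies in $B(x,2\eps)$ for each of its points $x$.

\smallskip
\textbf{Two discrepancies.} A product of spaces carries the sum of the metrics and the product of the kernels. For laws $P,P'$ on it, the Wasserstein distance $W(P,P')$ is the supremum of $\int f\,d(P-P')$ over $1$-Lipschitz $f$. The maximum mean discrepancy $\MMD(P,P')$ is the same supremum over the unit ball of the RKHS. The dependence between $X$ and $Y$, and the signal seen by the DPE test, are respectively
\[
\Delta(P_{XY})=W(P_{XY},P_X\times P_Y),\qquad
\|\Sigma_{\tilde Y\tilde X}\|_{\HS}=\MMD(P_{XY},P_X\times P_Y).
\]
The letter $C$ denotes constants that depend only on $A$ and $\Gamma$, and also on the doubling constant when the second choice in \eqref{eq:b} is used.

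\section{Quantitative Theory of the Embedding}\label{sec:main}

\subsection{A Partition of Unity in the RKHS}

The first theorem says that functions of moderate RKHS norm can locate a point to within order $\eps$.

\begin{theorem}\label{thm:pou}
Suppose that Assumption~\ref{as:space} holds and that $\lambda$ resolves $\mu$ at scale $\eps\le1/32$. There are a finite set $U\subseteq\Omega$, continuous functions $\psi_u\ge0$ with $\sum_{u\in U}\psi_u=1$, and functions $F_u\in\cH$ such that, with $\rho(x)=\eps+\sum_u\psi_u(x)d(x,u)$,
\[
\int\rho\,d\mu\le34\eps,\qquad
\sum_u|F_u-\psi_u|\le C\rho\ \text{ on }\Omega,\qquad
\sum_u\|F_u\|_{\cH}\le e^{Cb(\eps)}.
\]
\end{theorem}

Apart from a common Gaussian factor, the $F_u$ are polynomials in locally averaged distance functions. Their degree is $O(H^5\log H)$ in general and $O\{\log(1/\eps)\log\log(1/\eps)\}$ in a doubling space. Polynomials in the coordinate of $[0,1]$ need degree of order $1/\eps$ to approximate Lipschitz functions to accuracy $\eps$.

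The gain comes from the triangle inequality. If $d(u,v)=r$, then $\{d(v,\cdot)-d(u,\cdot)\}/r$ is bounded by one on the whole space, yet it changes by two between $u$ and $v$. The DPE therefore supplies bounded linear features at every scale. The difficulty in a general space is that one point can be almost equally close to very many centers. The proof chooses among them with a degree that is polynomial in the entropy.

\subsection{Preservation of the Strength of Dependence}

\begin{theorem}\label{thm:ineq}
Let $P$ and $P'$ be laws on a product of $s\le3$ spaces satisfying Assumption~\ref{as:space}, with the same marginals $\mu_1,\dots,\mu_s$. If each reference measure $\lambda_a$ resolves $\mu_a$ at scale $\eps\le1/32$, then
\[
W(P,P')\le C\eps+\exp\Big\{C\sum_{a=1}^sb_a(\eps)\Big\}\,\MMD(P,P').
\]
\end{theorem}

The inequality is deterministic and its constants do not depend on the laws. It can therefore be applied to empirical distributions, even when the kernels are built from the same data.

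\section{Power of the DPE-Based Independence Test}\label{sec:test}

\subsection{Test Statistic and Calibration}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with empirical law $\hat P_{XY}$. Let $G_X$ and $G_Y$ be the centered Gram matrices of the two DPE kernels. The statistic of \citet{tan} is
\[
T_n=n^{-1}\tr(G_XG_Y)=n\,\MMD^2(\hat P_{XY},\hat P_X\times\hat P_Y).
\]
Their \emph{analytic test} rejects when $T_n$ exceeds the conditional $(1-\alpha)$-quantile of
\[
\hat R_n=\sum_{i,j}\ell_i(G_X/n)\,\ell_j(G_Y/n)\,\zeta_{ij}^2,
\]
where $\ell_i$ denotes the $i$th eigenvalue and the $\zeta_{ij}$ are independent standard normal variables. The \emph{permutation test} uses the $(1-\alpha)$-quantile of $T_n$ over all permutations of the $Y_i$.

\begin{assumption}\label{as:ref}
Each reference measure is either the empirical marginal law, or a fixed probability measure with $\lambda(B(x,2\eps))\ge e^{-Ah(\eps)}$ for all $x$. Each bandwidth parameter is a symmetric function of the corresponding marginal sample.
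\end{assumption}

The normalized volume of a compact Riemannian manifold is allowed, for a suitable $A$. So is the median heuristic, truncated to $[1/\Gamma,\Gamma]$. Under Assumption~\ref{as:ref}, permuting the $Y_i$ does not change the kernels, so the permutation test has level $\alpha$ for every $n$.

\subsection{Finite-Sample Power}

\begin{theorem}\label{thm:power}
Let $\eps\le1/32$ and $0<\alpha<1$, and suppose that Assumptions~\ref{as:space} and~\ref{as:ref} hold. There is a constant $C$ such that, if
\[
\Delta(P_{XY})\ge C\eps\qquad\text{and}\qquad
n\ge\alpha^{-1}\exp\big[C\{b_X(\eps)+b_Y(\eps)\}\big],
\]
then both tests reject with probability at least $1-e^{-n\eps^2}$.
\end{theorem}

This answers $(Q1)$. With empirical reference measures the test uses only the two distance matrices. It does not need to know $\eps$ or the entropy, and the spaces in the theorem may be taken to be the supports of $X$ and $Y$.

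\subsection{Comparison with the Minimax Sample Size}

Take $\alpha=0.05$. Let $n_*(\eps)$ be the least $n$ for which some level-$\alpha$ test has power at least $0.9$ against every law with $\Delta\ge\eps$. Let $n_{\mathrm{DPE}}(\eps)$ be the least sample size from which on the permutation test with empirical reference measures has this property.

\begin{assumption}\label{as:reg}
Each space has at least two points, and there is $a\ge1$ such that $h(\eps)\le\eps^{-a}$ and $h(\eps^2)\le h(\eps)^a$ for all small $\eps$.
\end{assumption}

The growth conditions hold if $h(\eps)$ is at most a power of $\log(1/\eps)$, as in doubling spaces. They also hold if $h(\eps)$ lies between two positive powers of $1/\eps$, as for H\"older balls under the uniform norm and Wasserstein spaces over cubes.

\begin{corollary}\label{cor:minimax}
Under Assumptions~\ref{as:space} and~\ref{as:reg}, there is $a'$, depending only on $a$, such that for all small $\eps$,
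\[
\log n_*(\eps)\le\log n_{\mathrm{DPE}}(\eps)\le\{\log n_*(\eps)\}^{a'}.
\]
\end{corollary}

\section{Strength of DPE-Based Conditional Dependence}\label{sec:ci}

Let $Z$ be a third random object, and let $P^\perp(dx,dy,dz)=P(dx\mid z)P(dy\mid z)P_Z(dz)$. Conditional independence means $P_{XYZ}=P^\perp$. Define an operator from $\cH_X\otimes\cH_Z$ to $\cH_Y$ by
\[
\langle g,\Sigma_{\tilde Y(\tilde X\tilde Z)|\tilde Z}f\rangle=\E\,\mathrm{Cov}\{f(X,Z),g(Y)\mid Z\}.
\]
Under the range and representability assumptions of \citet{tan}, this is the operator that their conditional test estimates. The next result does not need those assumptions.

\begin{corollary}\label{cor:ci}
Suppose that Assumption~\ref{as:space} holds and that each of the three reference measures resolves its marginal law at scale $\eps\le1/32$. There is a constant $C$ such that $W(P_{XYZ},P^\perp)\ge C\eps$ implies
\[
\|\Sigma_{\tilde Y(\tilde X\tilde Z)|\tilde Z}\|_{\HS}\ge\exp\big[-C\{b_X(\eps)+b_Y(\eps)+b_Z(\eps)\}\big].
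\]
\end{corollary}

This concerns the population signal only. Uniform level and power for a conditional test require further assumptions \citep{shah}.

\section{Sharpness and the Choice of Embedding}\label{sec:sharp}

In this section the bandwidths are fixed, and $Y$ takes values in $\{-1,1\}$ with distance one. The first example shows that the exponent $2$ for doubling spaces cannot be lowered.

\begin{theorem}\label{thm:cube}
Let $\Omega_X=\{-1,1\}^{\mathbb N}$ with the doubling metric $d(x,x')=\sum_{j\ge1}2^{-j}1\{x_j\ne x'_j\}$. Let $X$ be uniform and let $Y$ be the product of its first $k$ coordinates. Then $\Delta\ge2^{-k-1}$. Let the reference measure be the empirical one or any fixed probability measure. If $k,n\to\infty$ with $n\le2^{k^2/2}$, the rejection probabilities of both tests tend to $\alpha$.
\end{theorem}

On this space, therefore, $\log n_{\mathrm{DPE}}(\eps)=\log^{2+o(1)}(1/\eps)$. The next result completes the answer to $(Q2)$. It is a testing version of the known failure of H\"older bounds for the Gaussian kernel.

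\begin{theorem}\label{thm:interval}
On $\Omega_X=[0,1]$, replace the DPE kernel by $\exp\{-\gamma(x-x')^2\}$. There are laws indexed by $k\ge2$, with $\Delta\ge1/(24k)$, under which the rejection probabilities of both tests tend to $\alpha$ whenever $k,n\to\infty$ with $n\le k^{k/2}$.
\end{theorem}

Thus, for a Gaussian kernel of fixed bandwidth on $[0,1]$, giving up isometry reduces the worst-case sample size from exponential to at most quasi-polynomial. The last example explains why $H$ involves a scale finer than $\eps$.

\begin{theorem}\label{thm:scale}
Let $J,k\ge1$ be integers, $m=4Jk^2$ and $r=1/(2J+2)$. There are a finite space $\Omega_X$ of diameter at most one with $N(r)\le2m^J$, a fully supported reference measure with $\lambda(B(x,r))\ge1/(4m^J)$ for all $x$, and a law $P_{XY}$ such that
\[
\Delta(P_{XY})\ge1/16,\qquad\|\Sigma_{\tilde Y\tilde X}\|_{\HS}^2\le(4\gamma_X)^k/k!.
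\]
Consequently, for $A\ge2$ and $0<\eta<1$, Theorem~\ref{thm:ineq} becomes false if $b(\eps)$ is replaced by any fixed power of $h(\eps/h(\eps)^{1-\eta})$.
\end{theorem}

\section{Conclusion}\label{sec:end}

On compact metric spaces, the Gaussian DPE kernel with a resolving reference measure preserves the strength of dependence up to a quasi-polynomial loss, and a loss of this type is unavoidable. Three questions remain open here. The best exponent of $H$ lies between $2$ and $7$. The bounds for doubling spaces differ by a factor $\log\log(1/\eps)$ in the exponent. Finally, we do not know whether the finer scale is needed when the reference measure is the marginal law itself.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Selecting a Near-Minimizer with Low Degree}

Let $J\ge1$ be an integer and put $\theta=1/\{12(J+2)\}$. Let $g_1,\dots,g_m:\Omega\to[-1,1]$ be continuous, with $1\le m\le2^J$. Suppose that there are points $z_1,\dots,z_M$ such that
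\begin{equation}\label{eq:net}
\min_{j\le M}\max_{v\le m}|g_v(x)-g_v(z_j)|\le\theta\qquad\text{for all }x\in\Omega.
\end{equation}
Put $k=\min\{2^J,\lceil100\log(4M)\rceil\}$.

\begin{lemma}\label{lem:shift}
There are constants $s_v\in[0,J\theta]$ such that, with $\tilde g_v=g_v-s_v$, for every $x\in\Omega$ at most $k$ indices $v$ satisfy $\tilde g_v(x)\le\min_u\tilde g_u(x)+2\theta$.
\end{lemma}

\begin{proof}
Let $a=\log(4M)\ge1$. We may assume $m>k$, so that $k=\lceil100a\rceil$. Take $s_v=\theta G_v$, where the $G_v$ are independent, take values in $\{0,\dots,J\}$, and satisfy $P(G_v\ge j)=2^{-j}$ for $0\le j\le J$. For every real $y$,
\[
P(G_v\ge y-1)\le2P(G_v\ge y)+2^{-J}.
\]
Fix one of the points $z_j$. Let $Z(t)=\#\{v:\tilde g_v(z_j)\le t\}$ and $w(t)=\E Z(t)$. Summing the last display over $v$ gives $w(t+\theta)+1\le2\{w(t)+1\}$.

The function $w$ increases from $0$ to $m>a$. Let $t$ be the least element of $\theta\mathbb Z$ with $w(t)\ge a$. Then $w(t+4\theta)\le2^5(a+1)\le64a$. Since $Z$ is a sum of independent indicators,
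\[
P\{Z(t)=0\}\le e^{-a},\qquad
P\{Z(t+4\theta)>k\}\le2^{-k}\,\E2^{Z(t+4\theta)}\le2^{-k}e^{64a}\le e^{-a}.
\]
Outside these two events, at most $k$ indices are within $4\theta$ of the minimum at $z_j$. As $2Me^{-a}<1$, some choice of shifts achieves this for all $j$. By \eqref{eq:net}, every index within $2\theta$ of the minimum at $x$ is within $4\theta$ of the minimum at the point $z_j$ associated with $x$.
\end{proof}

Call a continuous function $\chi:\R\to[0,1]$ a \emph{cutoff} if $\chi=1$ on $[-3,0]$ and $\chi=0$ on $[\theta,\infty)$. A \emph{gate} is a function $\chi(g_v-c)$ with $c$ constant.

\begin{lemma}\label{lem:select}
For every cutoff there are functions $\phi_1,\dots,\phi_m\ge0$ with sum one on $\Omega$ such that
\[
\phi_v(x)>0\quad\Longrightarrow\quad g_v(x)\le\min_ug_u(x)+1/12.
\]
Each $\phi_v$ is a sum, with signs $\pm1$, of products of at most $CkJ$ gates. The total number of these products is at most $\exp(CkJ^2)$. The constants do not depend on the cutoff.
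\end{lemma}

\begin{proof}
Take the shifts from Lemma~\ref{lem:shift}, so that $\tilde g_v\in[-2,1]$. Let $I=3/\theta$, $t_i=-2+i\theta$ for $0\le i\le I$, and $\chi_{iv}=\chi(\tilde g_v-t_i)$. Define
\[
E_{iv}=\sum_{T\subseteq\{1,\dots,v-1\},\,|T|\le k}\ \prod_{u\in T}(-\chi_{iu})\quad(v\le m+1),\qquad
\phi_v=\sum_{i=0}^I\chi_{iv}E_{iv}\prod_{j<i}E_{j,m+1}.
\]
Expanding all the $\phi_v$ gives at most $(I+1)m(m+1)^{k(I+1)}$ products, each of at most $k(I+1)+1$ gates. This proves the two counts.

Fix $x$. Let $g_*=\min_u\tilde g_u(x)$ and let $i_0$ be the least index with $t_{i_0}\ge g_*$. For $i\le i_0$, the inequality $\chi_{iv}(x)>0$ forces $\tilde g_v(x)<t_i+\theta\le g_*+2\theta$. Hence at most $k$ of the gates $\chi_{i1},\dots,\chi_{im}$ are nonzero at $x$, and the truncation in $E_{iv}$ loses nothing:
\[
E_{iv}(x)=\prod_{u<v}\{1-\chi_{iu}(x)\}\qquad(i\le i_0).
\]
A minimizing index $u$ has $\chi_{i_0u}(x)=1$. Thus $E_{i_0,m+1}(x)=0$, which removes every term of $\phi_v(x)$ with $i>i_0$. The remaining terms are nonnegative. For $i\le i_0$ we have $\sum_v\chi_{iv}E_{iv}=1-E_{i,m+1}$ at $x$, so $\sum_v\phi_v(x)$ telescopes to one. Finally, $\phi_v(x)>0$ implies $g_v(x)\le g_*+(J+2)\theta\le\min_ug_u(x)+1/12$.
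\end{proof}

\subsection{Products of Gates in the RKHS}

Let $\omega(x)=\exp\{-\gamma\|\Phi(x)\|_\lambda^2\}$. The kernel $\kappa$ has the feature map
$x\mapsto\big(\omega(x)\{(2\gamma)^j/j!\}^{1/2}\Phi(x)^{\otimes j}\big)_{j\ge0}$.
Hence, for $w\in L_2(\lambda)$,
\begin{equation}\label{eq:fock}
\big\|\omega\,\langle w,\Phi\rangle^j\big\|_{\cH}\le\sqrt{j!}\,(2\gamma)^{-j/2}\|w\|_\lambda^j.
\end{equation}

\begin{lemma}\label{lem:poly}
For each integer $p\ge2$ there are a cutoff $\chi$ and an integer $q$, with $p\le q\le C\theta^{-1}p\log p$, that have the following property. Let $V\ge1$ and
\[
\psi=\prod_{a=1}^D\chi(\langle w_a,\Phi\rangle-c_a),\qquad
\sup_\Omega|\langle w_a,\Phi\rangle|\le1,\qquad\|w_a\|_\lambda\le V.
\]
Then there is a polynomial $\pi$ of degree less than $q$ in the functions $\langle w_a,\Phi\rangle$ with
\[
\sup_\Omega|\pi-\psi|\le2(C/\theta)^De^{-p},\qquad
\|\omega\pi\|_{\cH}\le(C/\theta)^D(CqV)^q.
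\]
\end{lemma}

\begin{proof}
Let $\ell=\sum_{j=1}^p1/j$. Let $\chi$ be the convolution of $1_{[-4,\theta/2]}$ with the centered uniform laws of half-widths $\theta/4$ and $\theta/(4j\ell)$, $j=1,\dots,p$. The half-widths sum to $\theta/2$, so $\chi$ is a cutoff. Put $\beta=4e\ell/\theta$ and $\tau(\xi)=\min(p,|\xi|/\beta)$. Then
\[
|\hat\chi(\xi)|\le\min\Big(5,\frac8{\theta\xi^2}\Big)\prod_{j=1}^p\min\Big(1,\frac{4j\ell}{\theta|\xi|}\Big)
\le\min\Big(5,\frac8{\theta\xi^2}\Big)e^{1-\tau(\xi)},
\]
because each factor with $j\le\tau(\xi)$ is at most $1/e$. Therefore $\int|\hat\chi|e^\tau\le C/\theta$. By Fourier inversion,
\[
\psi(x)=\int_{\R^D}e^{\ii\langle w_\xi,\Phi(x)\rangle}\prod_{a=1}^D\frac{e^{-\ii\xi_ac_a}\hat\chi(\xi_a)}{2\pi}\,d\xi,
\qquad w_\xi=\sum_a\xi_aw_a.
\]
Let $K=\beta p$. If $\sum_a|\xi_a|>K$, then $\sum_a\tau(\xi_a)\ge p$, so this region contributes at most $(C/\theta)^De^{-p}$.

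On the remaining region, $|\langle w_\xi,\Phi\rangle|\le K$ and $\|w_\xi\|_\lambda\le KV$. Put $q=\lceil e^2K\rceil$. Replace the first exponential by its Taylor polynomial of degree $q-1$, integrate over this region, and let $\pi$ be the real part. The Taylor error is at most $K^q/q!\le e^{-q}\le e^{-p}$, which gives the first bound. By \eqref{eq:fock},
\[
\|\omega\pi\|_{\cH}\le(C/\theta)^D\sum_{j<q}\frac{(KV)^j}{(2\gamma)^{j/2}\sqrt{j!}}\le(C/\theta)^D(CqV)^q.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:pou} and~\ref{thm:ineq}}

\begin{proof}[Proof of Theorem~\ref{thm:pou}]
Write $h=h(\eps)$ and $H=H(\eps)$.

\emph{Step 1: averaged distances.} Let $S=\{u:\lambda(B(u,2\eps))\ge e^{-Ah}\}$, so that $\mu(S)\ge1-\eps$. For $u\in S$, define
\[
\bar d_u(x)=\big\langle 1_{B(u,2\eps)}/\lambda(B(u,2\eps)),\ \Phi(x)\big\rangle.
\]
This function is $1$-Lipschitz and within $2\eps$ of $d(u,\cdot)$. The vector that represents it has norm at most $e^{Ah/2}$.

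\emph{Step 2: a tree of centers.} Let $r_l=2^{-l}$, and let $L\ge1$ be the least integer with $r_L<32\eps$. For $0\le l<L$, let $U_l$ be a maximal subset of $S$ whose pairwise distances exceed $r_l/8$. Since $r_l/8\ge4\eps$, we have $|U_l|\le N(\eps)$. The \emph{children} of $u\in S$ at step $l$ are the points $v\in U_l$ with $d(u,v)\le2r_l$. There is at least one, by maximality.

Let $J$ be the least positive integer such that no point has more than $2^J$ children at any step. Then $J+2\le\log_2N(\eps)+3\le4h$. In a doubling space there are at most $\Lambda^5$ children, so $J\le C$.

For the children $v$ of $u$ at step $l$, put
\[
g_v=(\bar d_v-\bar d_u)/(3r_l).
\]
By the triangle inequality, $|g_v|\le(2r_l+4\eps)/(3r_l)\le1$ on all of $\Omega$. Also $g_v=\langle w,\Phi\rangle$ with $\|w\|_\lambda\le V:=e^{Ah/2}/\eps$. The Lipschitz constant of $g_v$ is at most $1/(48\eps)$, so over a distance $\eps/h$ it changes by at most $1/(48h)\le\theta$. Thus \eqref{eq:net} holds with $M=N(\eps/h)\le e^H$.

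Let $\phi^{l,u}_v$ be the functions given by Lemma~\ref{lem:select}, using the cutoff of Lemma~\ref{lem:poly} with $p$ chosen in Step~4. Fix $u_0\in S$ and consider the paths $(u_0,\dots,u_L)$ in which $u_{l+1}$ is a child of $u_l$ at step $l$. For $u\in U:=U_{L-1}$, set
\[
\psi_u=\sum_{\text{paths with }u_L=u}\ \prod_{l=0}^{L-1}\phi^{l,u_l}_{u_{l+1}}.
\]
These functions are continuous and nonnegative, and they sum to one on $\Omega$.

\emph{Step 3: localization.} Let $x\in S$, and take a path whose product is positive at $x$. We show by induction that $d(x,u_l)\le r_l$. This is clear for $l=0$. If it holds for $l$, choose $v\in U_l$ within $r_l/8$ of $x$. Then $v$ is a child of $u_l$, and Lemma~\ref{lem:select} gives $\bar d_{u_{l+1}}(x)\le\bar d_v(x)+r_l/4$. Hence
\[
d(x,u_{l+1})\le r_l/8+4\eps+r_l/4\le r_{l+1}.
\]
So $\sum_u\psi_u(x)d(x,u)$ is at most $32\eps$ on $S$. It is at most one elsewhere, and $\int\rho\,d\mu\le34\eps$ follows.

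\emph{Step 4: polynomials.} Together, the $\psi_u$ consist of at most $\exp(CLkJ^2)$ signed products of $D\le CLkJ$ gates each. Moreover $(C/\theta)^D\le\exp(CLkJ^2)$. Apply Lemma~\ref{lem:poly} to each product with
\[
p=\big\lceil C_1\{LkJ^2+\log(1/\eps)\}\big\rceil,
\]
where $C_1$ is a large enough constant. Summing gives polynomials $\pi_u$ with
\[
\sum_u|\pi_u-\psi_u|\le\eps,\qquad
\sum_u\|\omega\pi_u\|_{\cH}\le e^p(CqV)^q\le\exp\{Cq(h+\log q)\},\qquad q\le CJp\log p.
\]
In general, $L$, $J$ and $k$ are at most $CH$. Then $p\le CH^4$ and $q\le CH^5\log H$, so $q(h+\log q)\le CH^7$. In a doubling space, $J,k\le C$ and $L,h\le C\log(1/\eps)$. Then $q\le C\log(1/\eps)\log\log(1/\eps)$. In both cases $\sum_u\|\omega\pi_u\|_{\cH}\le e^{Cb(\eps)}$.

\emph{Step 5: the Gaussian factor.} Put $F_u=\omega\pi_u/\omega(u)$. The function $\|\Phi\|_\lambda^2$ is $2$-Lipschitz with values in $[0,1]$. Hence $e^{-\gamma}\le\omega\le1$ and $|\omega(x)/\omega(u)-1|\le2\gamma e^\gamma d(x,u)$. The norm bound follows, and
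\[
\sum_u|F_u(x)-\psi_u(x)|\le e^\gamma\eps+2\gamma e^\gamma\sum_u\psi_u(x)d(x,u)\le C\rho(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Apply Theorem~\ref{thm:pou} in each factor, obtaining $\psi_{a,u}$, $F_{a,u}$ and $\rho_a$. Let $f$ be $1$-Lipschitz. After subtracting a constant, $|f|\le s/2$. Define
\[
F(x_1,\dots,x_s)=\sum_{u_1,\dots,u_s}f(u_1,\dots,u_s)\prod_aF_{a,u_a}(x_a).
\]
Its norm in the product RKHS is at most $\exp\{C\sum_ab_a(\eps)\}$. The same sum with $\psi$ in place of $F$ is within $\sum_a\rho_a(x_a)$ of $f$. Since $\sum_u|F_{a,u}|\le C$, replacing the factors one at a time gives $|F-f|\le C\sum_a\rho_a(x_a)$. Under both $P$ and $P'$, this bound has integral at most $C\eps$. Therefore
\[
\int f\,d(P-P')\le C\eps+\|F\|\,\MMD(P,P').\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:power} and the Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
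The Gram matrices have unit diagonal and nonnegative entries, so $\tr\,G_X$ and $\tr\,G_Y$ are at most $n-1$. The conditional mean of $\hat R_n$ is $\tr\,G_X\,\tr\,G_Y/n^2$. The permutation mean of $T_n$ is $\tr\,G_X\,\tr\,G_Y/\{n(n-1)\}$. Both are at most one, so by Markov's inequality both critical values are at most $1/\alpha$.

Let $f$ attain the supremum defining $\Delta=\Delta(P_{XY})$, with $|f|\le1$, and put
\[
Z=\int f\,d(\hat P_{XY}-\hat P_X\times\hat P_Y).
\]
Then $\E Z=(1-1/n)\Delta\ge\Delta/2$, and changing one observation changes $Z$ by at most $6/n$. The bounded differences inequality gives
\[
P(Z\le\Delta/4)\le\exp(-n\Delta^2/288)\le e^{-n\eps^2}
\]
if $C\ge17$.

By Assumption~\ref{as:ref}, the reference measures resolve the empirical marginals for every sample. Let $C_2$ be the constant in Theorem~\ref{thm:ineq}, and take $C\ge4(C_2+1)$. On the event $Z>\Delta/4$ we have $\Delta(\hat P_{XY})\ge(C_2+1)\eps$. Theorem~\ref{thm:ineq}, applied to $\hat P_{XY}$ and $\hat P_X\times\hat P_Y$, then yields
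\[
T_n\ge n\eps^2\exp\big[-2C_2\{b_X(\eps)+b_Y(\eps)\}\big].
\]
Since $b(\eps)\ge\log(1/\eps)$, the right side exceeds $1/\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The first inequality holds because the permutation test has level $\alpha$. For the second, we first bound $n_*$ from below by a standard collision argument.

Choose $m\ge N_X(3\eps)$ points of $\Omega_X$ at pairwise distances above $3\eps$. Choose $y_0,y_1\in\Omega_Y$ at distance at least $3\eps$. Let $X$ be uniform on the $m$ points and let $Y=\varsigma(X)$, where $\varsigma$ is a map into $\{y_0,y_1\}$. If $t$ is the fraction of points sent to $y_1$, the function $3\eps\,1\{y=\varsigma(x)\}$ shows that $\Delta\ge6\eps t(1-t)$.

For a uniformly random $\varsigma$, Chebyshev's inequality gives $t\in[1/4,3/4]$, and hence $\Delta\ge\eps$, with probability at least $1-4/m$. Averaged over $\varsigma$, the sample can be coupled with a sample under independence so that the two agree unless some $X_i$ repeats. Therefore
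\[
0.9(1-4/m)\le0.05+n_*^2/(2m).
\]
This gives $n_*\ge\sqrt m/3$ for $m\ge9$, and that bound is trivial for smaller $m$. The same argument applies with $X$ and $Y$ exchanged.

Next fix $x_0\ne x_1$ and $y_0\ne y_1$. For $t\le1/2$, the law $(1-t)\delta_{(x_0,y_0)}+t\delta_{(x_1,y_1)}$ has $\Delta$ at least a constant multiple of $t$. It is within total variation distance $t$ of a point mass. So $n_*$ is at least a constant multiple of $1/\eps$. Combining the bounds, for small $\eps$,
\[
\log n_*(\eps)\ge\tfrac14\max\{h_X(3\eps),h_Y(3\eps)\}.
\]

Let $C$ be the constant in Theorem~\ref{thm:power} and put $\eps_1=\eps/C$. For small $\eps$, Assumption~\ref{as:reg} gives $\eps_1/h(\eps_1)\ge\eps_1^{1+a}\ge(3\eps)^{2^j}$, where $j$ is the least integer with $2^j\ge2+2a$. Hence $H(\eps_1)\le h(3\eps)^{a^j}$ in each space. By Theorem~\ref{thm:power} at scale $\eps_1$, the quantity $\log n_{\mathrm{DPE}}(\eps)$ is at most a constant multiple of $\{\log n_*(\eps)\}^{7a^j}$. Since $n_*(\eps)\to\infty$, we may take $a'=7a^j+1$.
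\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
The defining bilinear form equals $\int f(x,z)g(y)\,d(P_{XYZ}-P^\perp)$. The Hilbert--Schmidt norm is therefore $\MMD(P_{XYZ},P^\perp)$. The two laws have the same three marginals, so Theorem~\ref{thm:ineq} applies. The factor $\eps$ is absorbed because $b(\eps)\ge\log(1/\eps)$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{lemma}\label{lem:blind}
Let $X$ have a fixed law, with a uniformly bounded orthonormal system $e_0=1,e_1,e_2,\dots$. Suppose that the kernel used for $X$, which may depend symmetrically on $X_1,\dots,X_n$, equals $\sum_{j,j'}c_n(j,j')e_j(x)e_{j'}(x')$. Assume that:
\begin{enumerate}
\item[(i)] $|c_n(j,j')|\le a_ja_{j'}$ for constants with $\sum_ja_j<\infty$;
\item[(ii)] $c_n(j,j')\to c(j,j')$ in probability, where $(c(j,j'))_{j,j'\ge1}$ is deterministic and nonzero;
\item[(iii)] $Y\in\{-1,1\}$ and $\E(Y\mid X)$ is a multiple of $e_{j_n}(X)$, where $j_n\to\infty$ and $\sqrt n\,a_{j_n}\to0$.
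\end{enumerate}
Then the rejection probabilities of both tests tend to $\alpha$.
\end{lemma}

\begin{proof}
For every reference measure, the kernel for $Y$ is $1-c_0+c_0yy'$ with $c_0=(1-e^{-\gamma_Y})/2$. Hence
\[
T_n=c_0\sum_{j,j'\ge1}c_n(j,j')Z_jZ_{j'},\qquad Z_j=n^{-1/2}\sum_ie_j(X_i)(Y_i-\bar Y).
\]
For $j\ne j_n$, the variables $e_j(X)Y$ are centered and orthonormal. Thus $\E|Z_j|\le2$ for these $j$, while $\E|Z_{j_n}|\le2\sqrt n$. By the Lindeberg theorem, any fixed finite set of the $Z_j$ converges to independent standard normal variables $\zeta_j$. Also
\[
\E\sum_{j>l}a_j|Z_j|\le2\sum_{j>l}a_j+2\sqrt n\,a_{j_n}.
\]
Letting $n\to\infty$ and then $l\to\infty$ shows that $T_n$ converges in law to $R=c_0\sum_{j,j'\ge1}c(j,j')\zeta_j\zeta_{j'}$.

Given the data, $\hat R_n$ has the law of $1-\bar Y^2$ times the same quadratic form, with independent standard normal variables in place of the $Y_i$. The permutation distribution is that of the same form with the $Y_i$ permuted. In both cases the conditional second moments of all the $Z_j$ are at most $2\sup_j\|e_j\|_\infty^2$. The empirical covariances of the $e_j$, $j\ge1$, converge to the identity, and $\bar Y\to0$, in probability. So the conditional finite-dimensional limits are again standard normal. For permutations this is the combinatorial central limit theorem \citep{hoeffding}: $n^{-1/2}\sum_ip_iq_{\pi(i)}$ is asymptotically normal for a uniform permutation $\pi$ and bounded centered arrays with positive limiting variances.

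The same truncation shows that both conditional laws converge in probability to the law of $R$. This is a nonzero weighted sum of $\chi^2_1$ variables with nonnegative weights, so its distribution function is continuous and strictly increasing on $(0,\infty)$. The critical values therefore converge to its $(1-\alpha)$-quantile.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
If $2^{-j-1}\le r<2^{-j}$, a ball of radius $r$ lies in a cylinder of length $j$. That cylinder splits into four cylinders of diameter at most $r/2$, so the space is doubling. The function $2^{-k}1\{y=x_1\cdots x_k\}$ is $1$-Lipschitz and gives $\Delta\ge2^{-k-1}$.

We have $\Phi(x)=\frac12-\sum_jx_jv_j$, where $v_j(u)=2^{-j-1}u_j$ has norm $2^{-j-1}$ for every reference measure. Let $(\xi_j)$ be centered Gaussian with covariances $2\gamma\langle v_j,v_{j'}\rangle$. Then
\[
\kappa(x,x')=\E\{\varphi(x)\overline{\varphi(x')}\},\qquad\varphi(x)=\prod_j(\cos\xi_j+\ii x_j\sin\xi_j).
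\]
Use the orthonormal system $e_S(x)=\prod_{j\in S}x_j$, indexed by the finite sets $S$. The coefficient of $e_S$ in $\varphi$ has modulus at most $\prod_{j\in S}|\xi_j|$. A standard normal variable has $L_p$ norm at most $\sqrt p$, so by H\"older's inequality this coefficient has $L_2$ norm at most
\[
a_S=(\gamma|S|)^{|S|/2}\prod_{j\in S}2^{-j}.
\]
Since $\sum_Sa_S\le\sum_{l\ge0}(\gamma l)^{l/2}/l!<\infty$, condition (i) of Lemma~\ref{lem:blind} holds.

For a fixed reference measure the kernel does not depend on $n$. For the empirical one, the law of large numbers and dominated convergence show that its coefficients converge to those for the uniform reference measure. The centered limit kernel is nonzero, because changing $x_1$ changes $\Phi(x)$. This gives (ii). Finally, for $n\le2^{k^2/2}$,
\[
\sqrt n\,a_{\{1,\dots,k\}}\le2^{k^2/4}(\gamma k)^{k/2}2^{-k(k+1)/2}\to0,
\]
which gives (iii).
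\end{proof}

The last two proofs use the following bound. If $\xi$ is centered Gaussian with variance at most $2\gamma$, then
\begin{equation}\label{eq:taylor}
\E\Big|e^{\ii\xi}-\sum_{l<j}\frac{(\ii\xi)^l}{l!}\Big|^2\le\frac{\E\xi^{2j}}{(j!)^2}\le\frac{(4\gamma)^j}{j!}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Let $X=(1+\cos\Theta)/2$ with $\Theta$ uniform on $[0,\pi]$, and let $\E(Y\mid X)=\cos k\Theta$. The function $y\sin^2\Theta\cos(k\Theta)/(6k)$ is $1$-Lipschitz in $(x,y)$. Its mean is $1/(24k)$ under the joint law and zero under the product law.

For $j\ge1$, the function $e_j=\sqrt2\cos j\Theta$ is orthogonal to all polynomials in $X$ of degree less than $j$. The kernel equals $\E e^{\ii\xi(x-x')}$ with $\xi\sim N(0,2\gamma)$. By \eqref{eq:taylor} and Minkowski's inequality, condition (i) of Lemma~\ref{lem:blind} holds with $a_j^2=(4\gamma)^j/j!$. Condition (ii) is immediate, and $na_k^2\to0$ when $n\le k^{k/2}$.
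\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
\emph{Step 1: a signed measure.} Let $f$ be a polynomial of degree at most $k$ with $|f|\le1$ on $\{0,1\}^m\setminus\{0\}$. Its average over the points of weight $t$ is a polynomial $\bar f(t)$ of degree at most $k$, and $|\bar f(t)|\le1$ for $t=1,\dots,m$. Markov's inequality for polynomials on $[0,m]$ gives
\[
\|\bar f\|_\infty\le1+\|\bar f'\|_\infty\le1+(2k^2/m)\|\bar f\|_\infty.
\]
So $|f(0)|\le\{1-1/(2J)\}^{-1}$. By the Hahn--Banach theorem, there is a signed measure $\nu$ on the nonempty sets $T\subseteq\{1,\dots,m\}$ with $\int f(1_T)\,d\nu(T)=f(0)$ for all $f$ of degree at most $k$, and with total variation norm at most $\{1-1/(2J)\}^{-1}$. Thus $\nu^{\otimes J}$ has mass one and norm at most two.

\emph{Step 2: the space.} A \emph{leaf} is a word $u=(u_0,\dots,u_J)\in\{0,1\}\times\{1,\dots,m\}^J$. Let $D(u,v)=J-j$ if $j$ is the last index up to which $u$ and $v$ agree, and let $D(u,v)=J$ if $u_0\ne v_0$. This is an ultrametric.

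A \emph{state} is a tuple $x=(v_0,T_1,\dots,T_J)$ with $v_0\in\{0,1\}$ and nonempty sets $T_l\subseteq\{1,\dots,m\}$. Its leaf is $v=v(x)=(v_0,\min T_1,\dots,\min T_J)$. Put
\[
z_x(u)=\sum_{l=1}^J1\{(u_0,\dots,u_{l-1})=(v_0,\dots,v_{l-1})\}\,1\{u_l\in T_l\}.
\]
Join each state $x$ to each leaf $u$ by an edge of length $J+1-z_x(u)$. This length lies between $\max\{1,D(v(x),u)\}$ and $D(v(x),u)+1$. By the ultrametric inequality, a path from $x$ to $u$ with three or more edges has length at least $D(v(x),u)+2$. So every edge is a shortest path.

Let $\Omega_X$ consist of the leaves and the states, with the path metric multiplied by $r$. Its diameter is at most one, and $d(x,v(x))=r$. Points with different initial symbols are at distance at least $Jr\ge1/4$.

\emph{Step 3: the law.} Let $\sigma_0$ and $\sigma_1$ be copies of $\nu^{\otimes J}$ on the states with $v_0=0$ and $v_0=1$. Let $f$ be a polynomial of degree at most $k$ in the vector $z_x$. Given $T_1,\dots,T_{J-1}$, this vector is affine in $1_{T_J}$, so integrating over $T_J$ deletes its last summand. Repeating for $T_{J-1},\dots,T_1$ gives
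\[
\int f(z_x)\,d\sigma_0(x)=f(0)=\int f(z_x)\,d\sigma_1(x).
\]
Let $P_+$ and $P_-$ be the normalized positive and negative parts of $\sigma_0-\sigma_1$. Their common normalizing mass is at most two, so $(P_+-P_-)\{v_0=0\}\ge1/2$. Let $Y$ be a fair sign, and let $X\sim P_\pm$ given $Y=\pm1$. Then
\[
P_{XY}-P_X\times P_Y=\tfrac14(P_+-P_-)\times(\delta_1-\delta_{-1}).
\]
The $1$-Lipschitz function $\frac14y\,1\{v_0=0\}$ gives $\Delta\ge1/16$.

First let $\lambda$ be uniform on the leaves. Then $\kappa(x,x')=\E e^{\ii\{G(x)-G(x')\}}$, where $G(x)$ is a Gaussian linear combination of the distances from $x$ to the leaves, with variance at most $2\gamma_X$. On the states, $G(x)$ is affine in $z_x$. Hence $P_+-P_-$ annihilates $G^l$ for $l\le k$. By \eqref{eq:taylor} and Minkowski's inequality,
\[
\MMD^2(P_+,P_-)\le4(4\gamma_X)^k/k!,\qquad\text{so}\qquad
\|\Sigma_{\tilde Y\tilde X}\|_{\HS}^2\le\tfrac12(4\gamma_X)^k/k!.
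\]
By continuity, spreading a small enough part of the reference mass over the states gives full support and keeps the stated bounds.

\emph{Step 4: the consequence.} Fix $\eps\le1/32$, take $k=\lceil\exp(\log^2J)\rceil$, and let $J\to\infty$. Distances between leaves are at least $rD$, so $m^{3J/4}\le N(\eps)\le2m^J$ for large $J$. Thus $h(\eps)$ has order $J\log^2J$, and $\lambda$ resolves every law at scale $\eps$ when $A\ge2$. Take $\lambda_Y$ uniform.

For large $J$ we have $\eps/h(\eps)^{1-\eta}\ge r$, so $h(\eps/h(\eps)^{1-\eta})=O(J\log^2J)$. On the other hand, $\|\Sigma_{\tilde Y\tilde X}\|_{\HS}\le e^{-k}$ for large $J$, and $k$ exceeds every power of $J$. The modified inequality would therefore give $1/16\le C\eps$ in the limit, which is false for small $\eps$.
\end{proof}

\end{document}
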